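\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\cls}{\mathcal L(\kappa,\gamma)}
\renewcommand{\O}{\mathcal O}
\newcommand{\x}[1]{x^{(#1)}}
\newcommand{\y}[1]{y^{(#1)}}
\newcommand{\proofin}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

\title{\bf The Iteration Complexity of\\ Automatic Differentiation for the Lasso}
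\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unrolled derivatives of accelerated proximal gradient methods inherit the asymptotic rate of the iterates. We show that they do not inherit the iteration complexity, and that no schedule of step sizes and momentum parameters in the standard range changes this. Consider weighted Lasso problems with a large condition number $\kappa$ and a polynomially small non-degeneracy margin $\gamma$. With the best predetermined schedule, the derivative of the solution is obtained to accuracy $\eps$ after $\Theta(\kappa\log(1/\gamma)+\sqrt\kappa\log(1/\eps))$ iterations. The same holds for the best stationary method, with arbitrary memory. For $\eps\ge\gamma$, plain proximal gradient descent is therefore optimal in both families. For FISTA on the ordinary Lasso, the derivative error can still be $\gamma^{-\Omega(\sqrt\kappa)}$ after order $\kappa\log(1/\gamma)$ iterations. More general time-varying updates remove the obstruction: an explicit method needs $\Theta(\sqrt\kappa\log(1/(\gamma\eps)))$ iterations, which is optimal.
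\end{abstract}

\section{Introduction}

For a parameter $u$, let $\psi(u)$ be the solution of the weighted Lasso problem
\begin{equation}\tag{$\mathcal P$}\label{prob}
\min_{x\in\R^d}\ F(x,u):=f(x,u)+\sum_{i=1}^d\omega_i(u)|x_i|,\qquad
f(x,u):=\tfrac12\scal{x}{Q(u)x}-\scal{b(u)}{x}.
\end{equation}
Hyperparameter optimization and dictionary learning require the derivative $D\psi(u)$. \emph{Automatic differentiation} (AD), or \emph{unrolling}, estimates it by differentiating the output of a solver. The usual solvers have the form
\begin{equation}\tag{EPG}\label{epg}
\y k:=\x k+\beta_k(\x k-\x{k-1}),\qquad \x{k+1}:=\A_{\alpha_k}(\y k,u),
\end{equation}
where $\A_\alpha$ is the proximal gradient map with step size $\alpha$. This extrapolated scheme contains proximal gradient descent (PGD), FISTA \cite{BT09}, its restarted versions, and the accelerated method with constant momentum (APG).

Momentum is used because it reduces the number of iterations from about $\kappa$ to about $\sqrt\kappa$, where $\kappa$ is the condition number of $Q$. We ask whether this saving survives differentiation.

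\subsection{Rates for Unrolled Derivatives}

The convergence of unrolled derivatives goes back to \cite{Gil92,Bec94}. For PGD on Lasso-type problems, see \cite{BKM22}. Our starting point is the work of Mehmood and Ochs \cite{MO24} on time-varying updates. For PGD with variable steps, and for \eqref{epg} with convergent parameters, they show that the linear rate of the iterates carries over to the derivatives. Their theorems are asymptotic and assume a start near the solution. They remark that a distant start also works if the solver runs long enough, without quantifying how long.

Global bounds are known when every step is a contraction \cite{GFPS20,GPS24,MKO26}. For PGD they give about $\kappa$ iterations, and they do not cover accelerated methods. Scieur et al.\ \cite{SBGP22} obtain accelerated global bounds for quadratics whose Hessian commutes with its derivative. They also prove the lower bound $\Omega(\sqrt\kappa\log(1/\eps))$.

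\subsection{Momentum before Support Identification}

Under non-degeneracy, a convergent run of \eqref{epg} identifies the support of the solution in finite time \cite{LFP17}. Until then, the Jacobian of the update jumps whenever the support changes. Instability of unrolling in this phase was observed in \cite{MMK22}.

The closest theoretical result is due to Attia and Koren \cite{AK21}. They show that switching curvature makes Nesterov's method exponentially sensitive to its initial point on a smooth convex function. We use the same amplification mechanism in one step of the proof of Theorem~\ref{thm:epg}. As they point out, strong convexity quickly erases finite perturbations. We show that derivatives take much longer to recover. Bolte et al.\ \cite{BPV22} give an example in which the propagated derivatives of the Heavy-ball method diverge. There the solution lies on a kink, which non-degeneracy excludes. \emph{None of these results decides whether some choice of $(\alpha_k,\beta_k)$, or some other method, accelerates unrolling for \eqref{prob}.}

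\subsection{Contributions}

We determine the complexity of unrolling up to absolute constants. It depends on $\kappa$, on the accuracy $\eps$, and on $\ell:=\log(1/\gamma)$, where $\gamma$ is the non-degeneracy margin.
\begin{enumerate}[label=(\roman*)]
\item Every predetermined schedule for \eqref{epg} in the standard range needs $\Omega(\kappa\ell)$ iterations to halve the initial derivative error (Theorem~\ref{thm:epg}). For FISTA and APG, the error after that many iterations can be exponentially large (Corollary~\ref{cor:fista}).
\item Every stationary method also needs $\Omega(\kappa\ell)$ iterations, even with infinite memory (Theorem~\ref{thm:stat}). Both lower bounds are attained (Proposition~\ref{prop:apg}).
\item A time-varying method outside \eqref{epg} needs only $\O(\sqrt\kappa\,(\ell+\log(1/\eps)))$ iterations (Theorem~\ref{thm:opt}). This is optimal among all methods with predetermined coefficients.
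\end{enumerate}

\subsection{Alternatives to Unrolling}

Implicit differentiation and truncation \cite{SCHB19,MKO26} discard the derivatives of the early iterations, and our lower bounds do not apply to them. Truncation is often motivated by memory. Our results show that for APG it also saves a factor of order $\sqrt\kappa$ in the worst-case running time (Remark~\ref{rem:upper}).

\subsection{Notation}

Norms are Euclidean or spectral. Since Jacobians are determined by directional derivatives, we take $u\in\R$ and differentiate at $u=0$. We omit the argument $u$ when it is $0$. We put $\operatorname{soft}_\tau(t):=\operatorname{sign}(t)\max(|t|-\tau,0)$ and
\[
\A_\alpha(y,u)_i:=\operatorname{soft}_{\alpha\omega_i(u)}\big(y_i-\alpha\,\partial_if(y,u)\big),\qquad
\G_\alpha(y,u):=\big(y-\A_\alpha(y,u)\big)/\alpha .
\]
The symbol $D\x k$ denotes the output of AD in exact arithmetic. At a kink of $\operatorname{soft}$, AD may use any convex combination of the derivatives of the adjacent pieces. Throughout,
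\[
\ell:=\log(1/\gamma),\qquad \nu:=2/\kappa,\qquad I:=[\nu,\tfrac12],\qquad K_0:=\lfloor\sqrt\kappa\,\ell/10\rfloor .
\]
Constants in $\O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

\section{Differentiation of Methods with Predetermined Coefficients}\label{sec:general}

\subsection{Problem Setting}

All methods start at the origin. We write $\cls$ for the class of problems \eqref{prob}, in any dimension, that satisfy the following assumption.

\begin{assumption}[Non-degenerate Lasso]\label{ass:class}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The symmetric matrix $Q$, the vector $b$ and the weights $\omega\ge0$ are $C^1$ near $u=0$, and $\norm{Q'},\norm{b'},\norm{\omega'}\le1$.
\item The spectrum of $Q$ lies in $[1/\kappa,1]$, and $\norm\psi\le1$.
\item For each $i$, either $|\psi_i|\ge\gamma$ or $|\partial_if(\psi)|\le\omega_i-\gamma$.
\end{enumerate}
\end{assumption}

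Part (iii) quantifies the non-degeneracy condition of \cite{MO24}. Margins of this kind also govern the identification time \cite{NSH19}. We work in the following regime throughout. The exponent $100$ is chosen for convenience.

\begin{assumption}[Parameter Range]\label{ass:range}
$\kappa$ exceeds a sufficiently large absolute constant, $0<\gamma\le\kappa^{-100}$, and $0<\eps\le1/2$.
\end{assumption}

A \emph{linear method} has query points $\y k$ and outputs $\x k$ given by
\begin{equation}\tag{$\mathcal M$}\label{lin}
\y k:=-\sum_{j<k}c_{kj}\,\G_{\alpha_j}(\y j,u),\qquad
\x k:=-\sum_{j<k}d_{kj}\,\G_{\alpha_j}(\y j,u),\qquad k\ge0 .
\end{equation}
The numbers $\alpha_j\in(0,2]$ and $c_{kj},d_{kj}\in\R$ may depend on $\kappa$, $\gamma$ and $\eps$, but not on the problem. We single out two families.
\begin{itemize}
\item A \emph{schedule} is \eqref{epg} with $\x{-1}=\x0=0$ and arbitrary $\alpha_k\in[\gamma,2]$ and $\beta_k\in[0,1]$. Here $c_{k+1,k}=(1+\beta_{k+1})\alpha_k\ne0$.
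\item A \emph{stationary method} has $\alpha_j=\alpha$ and $c_{kj}=d_{kj}=c_{k-j}$, for an arbitrary real sequence $(c_m)_{m\ge1}$ with $c_1\ne0$. These are the linear time-invariant methods (compare \cite{LRP16,ASS16}) that use the newest value of $\G_\alpha$ without delay.
\end{itemize}

\subsection{Iteration Complexity}

For a given method, let $E_k:=\sup_{\cls}\norm{D\x k-D\psi}$. Its \emph{complexity} is the least $T$ such that $E_k\le\eps$ for all $k\ge T$. Let $N_{\rm sched}$, $N_{\rm stat}$ and $N_{\rm lin}$ be the least complexities among schedules, stationary methods and all linear methods, respectively.

\begin{theorem}[Complexity of Unrolling]\label{thm:main}
Under Assumption~\ref{ass:range},
\begin{align*}
N_{\rm sched},\ N_{\rm stat}&=\Theta\big(\kappa\log(1/\gamma)+\sqrt\kappa\log(1/\eps)\big),\\
N_{\rm lin}&=\Theta\big(\sqrt\kappa\log(1/\gamma)+\sqrt\kappa\log(1/\eps)\big).
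\end{align*}
\end{theorem}
\begin{proof}
The lower bounds follow from Proposition~\ref{prop:all} and Theorems~\ref{thm:epg} and~\ref{thm:stat}. The upper bounds are Proposition~\ref{prop:apg} and Theorem~\ref{thm:opt}.
\end{proof}

\subsection{Automatic Differentiation as a Switched Recursion}

The residual polynomials of \eqref{lin} are defined by $p_k(\lambda):=1-\lambda\sum_{j<k}c_{kj}p_j(\lambda)$. They satisfy $p_k(0)=1$ and $\deg p_k\le k$. When $\omega=0$, we have $\y k-\psi=-p_k(Q)\psi$. We call $K\ge1$ \emph{admissible} if
\[
\max_I|q|\ge\sqrt\gamma\qquad\text{for every }q\in\operatorname{conv}\{p_0,\dots,p_{K-1}\}.
\]
Informally, the method has not yet solved all quadratic problems at time $K$, even after averaging.

For $\lambda\in\R$ and a set $P$ of iteration numbers, define the scalar recursion
\begin{equation}\label{eq:switch}
z_k:=-\sum_{j<k}c_{kj}r_j,\qquad \hat z_k:=-\sum_{j<k}d_{kj}r_j,\qquad
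r_j:=\begin{cases}\lambda(z_j-1),&j\notin P,\\ z_j/\alpha_j,&j\in P.\end{cases}
\end{equation}
It describes the derivative of a coordinate with curvature $\lambda$ that is thresholded to zero at the times in $P$. The next lemma shows that a Lasso problem can produce every such pattern, for every $\lambda\in I$, while keeping its margin.

\begin{lemma}[Realization of Support Patterns]\label{lem:switch}
Consider a linear method with $c_{k+1,k}\ne0$ for all $k$. Let $K$ be admissible, $K\le T\le3\kappa\ell$, $P\subset\{0,\dots,K-1\}$ and $\lambda\in I$. Then there are a problem in $\cls$ of dimension at most $2T+4$ and a unit vector $e$ such that
\[
D\psi=e\qquad\text{and}\qquad D\x k=\hat z_k(\lambda,P)\,e\quad\text{for all }k\le T.
\]
These derivatives exist in the classical sense. Every $K$ with $1\le K\le K_0$ is admissible, and for such $K$ all weights $\omega_i$ can be chosen equal.
\end{lemma}
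\proofin{app:switch}

\begin{proposition}\label{prop:all}
Every linear method has $E_T\ge1$ for $T\le K_0$, and $E_T\ge\exp(-5T/\sqrt\kappa)$ for all $T$.
\end{proposition}
\proofin{app:all}

\section{Complexity of Proximal Gradient-type Methods}\label{sec:methods}

\subsection{Variable Step Size and Momentum}

A schedule that beats PGD must use large momentum many times. Each such use lets a change of support multiply the derivative by a constant factor larger than one. Removing one constant factor afterwards costs order $\sqrt\kappa$ iterations. The following theorem shows that this cost always cancels the gain, even if the schedule is designed for a known horizon.

\begin{theorem}\label{thm:epg}
There is an absolute constant $c>0$ such that every schedule has $E_T>1/2$ for all $T\le c\,\kappa\ell$.
\end{theorem}
\proofin{app:epg}

Call an index $j\ge0$ \emph{fast} if $\beta_{j+1}\ge3/4$ and $\beta_{j+2}\ge3/4$.

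\begin{corollary}\label{cor:fista}
Consider a schedule for which at least half of the indices $j<K_0$ are fast. For every $T$ with $K_0\le T\le\kappa\ell/3000$, there is a problem in $\cls$ with equal weights such that
\[
\norm{D\psi}=1\qquad\text{and}\qquad\norm{D\x T-D\psi}\ge\gamma^{-\sqrt\kappa/600}.
\]
\end{corollary}
\proofin{app:epg}

\begin{remark}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The corollary applies to APG, to FISTA, and to the choice $\beta_k=(k-1)/(k+5)$ in the experiments of \cite{MO24}. It also applies when these methods are restarted with a period of order $\sqrt\kappa$.
\item For APG with $T$ near $\kappa\ell/3000$, the iterate has error $\gamma^{\Omega(\sqrt\kappa)}$ by \eqref{eq:primal} below, while its derivative has error $\gamma^{-\Omega(\sqrt\kappa)}$. This is consistent with the asymptotic results of \cite{MO24}.
\end{enumerate}
\end{remark}

\subsection{Stationary Methods}

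Longer memory allows many more ways of combining past steps, and the mechanism above need not apply. The conclusion is nevertheless the same.

\begin{theorem}\label{thm:stat}
There is an absolute constant $c>0$ with the following property. If a stationary method has $E_k\le1/2$ for all $k\ge T$, then $T\ge c\,\kappa\ell$.
\end{theorem}
\proofin{app:stat}

\begin{remark}
The proof shows that a stationary method cannot be cautious early and fast later. If its impulse response is very small around time $T$, then it decays at a comparable rate from the start. We derive this from the fact that a stable transfer function omits a ray. That observation comes from the gain margin problem in control \cite{Tan80}, which was applied to optimization rates in \cite{UPS23}. Here we need a finite-horizon version.
\end{remark}

\subsection{Accelerated Proximal Gradient}

APG is \eqref{epg} with $\alpha_k=1$ and $\beta_k=\beta:=(1-\theta)/(1+\theta)$, where $\theta:=\kappa^{-1/2}$. It is a schedule. With output $\y k$, it is also the stationary method with $c_m=1+\beta+\dots+\beta^m$.

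\begin{proposition}\label{prop:apg}
APG, with either output, has complexity $\O(\kappa\ell+\sqrt\kappa\log(1/\eps))$. PGD with $\alpha_k=1$ has complexity $\O(\kappa\ell+\kappa\log(1/\eps))$.
\end{proposition}
\proofin{app:upper}

\subsection{An Optimal Time-Varying Method}

Near the solution, $\A_1(\cdot,u)$ is affine. A difference quotient of $\A_1$ therefore evaluates this affine map exactly, even at distant points. The following method exploits this. Difference quotients are used in a similar way in Jacobian-free Newton--Krylov methods \cite{KK04}.

\begin{algorithm}\label{alg}
\leavevmode
\begin{itemize}
\item \textbf{Parameters:} $K_*:=\lceil2\sqrt\kappa\log(12\sqrt\kappa/\gamma)\rceil$ and $h:=\gamma/(12\sqrt\kappa)$.
\item \textbf{Phase 1:} Run APG from the origin and set $\tilde x:=\y{K_*}$.
\item \textbf{Phase 2:} Run APG again from the origin, with $\A_1(y,u)$ replaced by
\begin{equation}\label{eq:quot}
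\A_1(\tilde x,u)+\frac{\A_1(\tilde x+h(y-\tilde x),u)-\A_1(\tilde x,u)}{h}.
\end{equation}
\end{itemize}
\end{algorithm}

This is a linear method. It stores a constant number of vectors and needs one new evaluation of $\A_1$ per iteration. AD is applied to both phases, and nothing is detached.

\begin{theorem}\label{thm:opt}
On $\cls$, the $k$-th iterate of Phase~2 satisfies
\[
\norm{\x k-\psi}+\norm{D\x k-D\psi}=\O\big(\kappa^{5/2}\exp(-k/(2\sqrt\kappa))\big).
\]
Hence Algorithm~\ref{alg} has complexity $\O(\sqrt\kappa\,(\ell+\log(1/\eps)))$.
\end{theorem}
\proofin{app:upper}

\begin{remark}\label{rem:upper}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The large vector $D\tilde x$ cancels in \eqref{eq:quot}, and this requires exact arithmetic. The role of Algorithm~\ref{alg} is to show that the bound $\Omega(\kappa\ell)$ is due to the form of the standard methods and not to the oracle.
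\item In floating-point arithmetic one should instead run APG and reset the derivatives to zero at iteration $K_*+2$. By \eqref{eq:local} below, this truncated estimate also has complexity $\O(\sqrt\kappa\,(\ell+\log(1/\eps)))$.
\end{enumerate}
\end{remark}

\section{Conclusion}

The cost of unrolling a Lasso solver has one part due to the final accuracy and one due to support identification. Momentum accelerates the first. No schedule and no stationary method accelerates the second, although more general time-varying updates do. Our lower bounds are worst-case statements: the hard problems are tuned to the method and use very small weights. They do not cover random or data-dependent schedules, such as line search or adaptive restart. We leave those cases open.

\appendix

\section{Preliminaries}

We use two classical bounds for a polynomial $q$ of degree at most $n$. Chebyshev's extremal theorem gives $|q(0)|\le\big(\frac{1+2/\sqrt\kappa}{1-2/\sqrt\kappa}\big)^n\max_I|q|$, and hence
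\begin{equation}\label{eq:cheb}
|q(0)|\le\exp(5n/\sqrt\kappa)\max_I|q|.
\end{equation}
Bernstein's lemma gives $|q(\zeta)|\le(|\zeta|+\sqrt{|\zeta|^2+1})^n\max_{[-1,1]}|q|$ for $\zeta\in\mathbb C$. Since $I$ has length at least $2/5$, rescaling yields
\begin{equation}\label{eq:bern}
|q(\lambda)|\le3^n\max_I|q|\qquad\text{for }\lambda\in\mathbb C,\ |\lambda-\nu|\le1/16 .
\end{equation}
The next lemma is a harmonic measure estimate of a standard kind (see \cite{Ran95}).

\begin{lemma}\label{lem:pot}
Let $q$ be a polynomial with $q(0)=1$, let $r\ge\nu$, and let $a,a_0,B\ge0$. Suppose that $\log|q|\le-a$ on $[\nu,2\nu]$, that $\log|q|\le a_0$ on $[\nu,\nu+r]$, and that $\log|q|\le B$ on the disc $|\lambda-\nu|\le r$. Then
\[
a\le2a_0+3\sqrt{\nu/r}\,(a+B).
\]
\end{lemma}
\begin{proof}
The function $v(\zeta):=\log|q(\nu-\nu\zeta^2)|$ is subharmonic and $v(1)=0$. Consider the half-disc $\operatorname{Re}\zeta>0$, $|\zeta|<\sqrt{r/\nu}$. We may assume $r>\nu$, as the claim is trivial otherwise. Let $h_1$ be the harmonic measure of $[-i,i]$ in the right half-plane, and let $h_2$ be that of the circular arc in the half-disc. Then $h_1(1)=1/2$ and $h_2(1)=\frac4\pi\arctan\sqrt{\nu/r}$.

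The inequality $v\le a_0-ah_1+(a+B)h_2$ holds on the boundary of the half-disc, except at four points. By the extended maximum principle it holds inside. Evaluate it at $\zeta=1$ and use $8/\pi<3$.
\end{proof}

\begin{lemma}\label{lem:koebe}
Let $H(\zeta)=\sum_{m\ge1}H_m\zeta^m$ be holomorphic for $|\zeta|<R$. Let $J$ be an interval of length at least $\nu$, and let $\lambda\in J$. If $1+(\lambda'-\lambda)H$ has no zero in this disc for any $\lambda'\in J$, then $|H_m|\le44\kappa m^2R^{-m}$.
\end{lemma}
\begin{proof}
As $2/\nu=\kappa$, one of $\pm H$ omits the ray $[\kappa,\infty)$. The map $\zeta\mapsto4\kappa\zeta/(1+\zeta)^2$ takes the unit disc conformally onto the complement of this ray. The Schwarz lemma therefore gives $|H(R\zeta)|\le4\kappa|\zeta|/(1-|\zeta|)^2$. Apply Cauchy's estimate on the circle $|\zeta|=m/(m+1)$.
\end{proof}

\section{Proofs of Section~\ref{sec:general}}

\subsection{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

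Assumption~\ref{ass:range} gives $\kappa\le\gamma^{-1/100}$ and $T+1\le\gamma^{-1/20}$. Put $\sigma:=\gamma^{1/5}$.

\paragraph{Step 1: a coordinate that waits at zero until time $K$.}
Equip the real polynomials of degree less than $K$ with the maximum norm on $I$. By admissibility and separation of convex sets, there is a linear functional of norm at most one whose value at each of $p_0,\dots,p_{K-1}$ is at least $\sqrt\gamma$. The dual unit ball is the convex hull of the signed point evaluations. By Carath\'eodory's theorem, there are $m\le K+1$ points $\lambda_i\in I$ and numbers $a_i$ with
\begin{equation}\label{eq:sep}
\sum_i|a_i|\le1,\qquad\sum_ia_ip_k(\lambda_i)\ge\sqrt\gamma\quad(k<K).
\end{equation}
Let $\bar\xi:=1/(2\sqrt m)$ and $\chi(\xi):=\sum_ia_i(1-\xi_i/\bar\xi)$ for $\xi\in\R^m$. The \emph{base problem} has variables $(\xi,t,w)\in\R^{m+2}$, penalty $\omega_t|t|$ and smooth part
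\[
f_0:=\frac12\sum_i\lambda_i(\xi_i-\bar\xi)^2+\frac{t^2+w^2}{4}+\sigma t\big(\chi(\xi)-\sqrt\gamma\big)-\omega_tt-\sigma tw .
\]
As long as $t=w=0$, the query points satisfy $1-\xi_i/\bar\xi=p_k(\lambda_i)$. Moreover $\partial_wf_0=0$ and $\partial_tf_0=-\omega_t+\sigma(\chi-\sqrt\gamma)$. By \eqref{eq:sep}, the last quantity lies in $[-\omega_t,\omega_t]$ for all $k<K$, once $\omega_t$ is large enough. Then the $t$- and $w$-components of $\G_{\alpha_k}$ vanish. By induction,
\begin{equation}\label{eq:wait}
w=0\quad\text{and}\quad\partial_wf_0=0\qquad\text{at }\y k\text{ for all }k<K.
\end{equation}

The Hessian of $f_0$ has diagonal entries in $I$. Its off-diagonal part has norm at most $\sigma(2\sqrt m+1)<1/\kappa$. Its spectrum therefore lies in $(1/\kappa,1)$. Put $S:=\sum_ia_i^2/(\lambda_i\bar\xi^2)\le2m\kappa$. The optimality conditions are solved by
\[
t=\frac{\sigma\sqrt\gamma}{1/2-\sigma^2(S+2)}\in[2\gamma^{0.7},4\gamma^{0.7}],\qquad
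w=2\sigma t,\qquad \xi_i=\bar\xi+\frac{\sigma ta_i}{\lambda_i\bar\xi}.
\]
All coordinates of this minimizer exceed $2\gamma$, and its norm is less than $2/3$.

Now suppose $K\le K_0$. Then \eqref{eq:cheb} shows that $K$ is admissible and that the functional $q\mapsto\sqrt\gamma\,q(0)$ has norm at most one. With this functional, the second part of \eqref{eq:sep} holds with equality. In this case we drop $t$ and use the unpenalized base problem
\begin{equation}\label{eq:base2}
f_0:=\frac12\sum_i\lambda_i(\xi_i-\bar\xi)^2+\frac{w^2}{4}+\sigma w\big(\chi(\xi)-\sqrt\gamma\big).
\end{equation}
Property \eqref{eq:wait} holds again. The minimizer has $w=\sigma\sqrt\gamma/(1/2-\sigma^2S)$, and the bounds on the spectrum and on the minimizer remain valid.

\paragraph{Step 2: a small force produces the pattern.}
From here on $\eta\downarrow0$, and the constants in $\O$ may depend on everything except $\eta$. Give $w$ the weight $\sqrt2\,\eta$, and add $\eta$ to all other weights. Define the \emph{forced run} by adding a number $\phi_k$ to $\partial_wf_0$ at each step $k<T$. The argument of the soft threshold for $w$ is then
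\[
\pi_k:=w-\alpha_k(\partial_wf_0+\phi_k),\qquad\text{evaluated at }\y k .
\]
We choose the $\phi_k$ successively. For $k\in P$, choose $\phi_k$ so that $\pi_k=0$. For $k\notin P$, choose $\phi_k=\pm2\eta$ so that $|\pi_k|\ge2\alpha_k\eta$.

The map $\G_{\alpha_k}$ is Lipschitz in the point, the weights and the force. Induction on $k$, using \eqref{eq:wait} when $k\in P$, shows that the forced run stays within $\O(\eta)$ of the base run and that $\phi_k=\O(\eta)$.

\paragraph{Step 3: the problem generates the force.}
Fix distinct $\lambda'_1,\dots,\lambda'_T\in I$. Since $c_{k+1,k}\ne0$, we have $\deg p_k=k$. Hence the matrix $(p_k(\lambda'_i))$, with $0\le k<T$ and $1\le i\le T$, is invertible. There are thus $a'_i=\O(\eta)$ with $\sum_ia'_ip_k(\lambda'_i)=\phi_k$ for all $k<T$. Introduce variables $s\in\R^T$ with weights $\eta$, put $\bar s:=1/(2\sqrt T)$, and add
\[
\frac12\sum_i\lambda'_i(s_i-\bar s)^2+w\sum_ia'_i(1-s_i/\bar s)
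\]
to the objective.

Run the method on this problem, without external force. Up to time $T$, the run is within $\O(\eta)$ of the run with $\eta=0$ and $a'=0$. In particular $1-s_i/\bar s=p_k(\lambda'_i)+\O(\eta)$ at $\y k$. The new contribution to the $w$-derivative of the objective is therefore $\phi_k+\O(\eta^2)$. By induction, the old coordinates are within $\O(\eta^2)$ of the forced run. For small $\eta$, the threshold arguments of the actual run thus satisfy
\begin{equation}\label{eq:strict}
|\pi_k|<\sqrt2\,\alpha_k\eta\quad(k\in P),\qquad
|\pi_k|>\sqrt2\,\alpha_k\eta\quad(k\notin P,\ k<T).
\end{equation}

\paragraph{Step 4: separating the derivative from the iterates.}
Replace $w$ by two coordinates $w_1,w_2$, each of weight $\eta$, and write $w=(w_1+w_2)/\sqrt2$ and $v=(w_1-w_2)/\sqrt2$. Add $\frac\lambda2(v-u)^2$ to the objective. This is the only dependence on $u$. Let $e$ be the unit vector in the direction of $v$.

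We claim that, for $u$ near $0$ and $k\le T$, the point $\y k$ has $v=z_ku$ and its other components are those of Step~3. Assume this up to some $k<T$. The threshold arguments of $w_1$ and $w_2$ are $(\pi_k\pm\O(u))/\sqrt2$.
\begin{itemize}
\item If $k\in P$, both coordinates are set to zero by \eqref{eq:strict}. The $v$-component of $\G_{\alpha_k}$ is $v/\alpha_k$.
\item If $k\notin P$, both coordinates are shifted by the same amount. The $v$-component of $\G_{\alpha_k}$ is $\lambda(v-u)$.
\end{itemize}
In both cases the $v$-component equals $r_ku$, and the other components are those of Step~3. This proves the claim. It also shows that $\x k$ is affine in $u$ near $0$, with derivative $\hat z_ke$.

As $\eta\to0$, the Hessian and the minimizer converge to those of the direct sum of the base problem and the uncoupled problems in $s$ and $v$. For small $\eta$, the spectrum therefore lies in $(1/\kappa,1)$, we have $\norm\psi<1$, and every coordinate of $\psi$ exceeds $\gamma$. Also $\norm{b'}=\lambda\le1$. Thus the problem belongs to $\cls$. Since $w_1,w_2>0$ at the solution, $D\psi=e$. The dimension is at most $m+3+T\le2T+4$. With the base problem \eqref{eq:base2}, all weights equal $\eta$. \qed

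\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}

Take \eqref{eq:base2} with $K=K_0$. Skip Steps~2 and~3, and apply Step~4 with a small weight $\eta$ on $w_1$ and $w_2$ only. By \eqref{eq:wait}, $\pi_k=0$ for $k<K_0$. Hence $D\x T=0$ for $T\le K_0$, whereas $D\psi=e$.

For the second claim, consider the one-dimensional problem
\begin{equation}\label{eq:quad}
f(x,u)=\tfrac\lambda2(x-\tfrac12-u)^2,\qquad\omega=0,\qquad\lambda\in I .
\end{equation}
Here $D\psi-D\x T$ is a polynomial in $\lambda$ of degree at most $T$ with value $1$ at $0$. Apply \eqref{eq:cheb}. \qed

\section{Proofs of Section~\ref{sec:methods}}

\subsection{Proofs of Theorem~\ref{thm:epg} and Corollary~\ref{cor:fista}}\label{app:epg}

Let $K$ be admissible with $K\le T\le\kappa\ell$, and let $n$ be the number of fast indices $j<K$. Let $E$ be the maximum of $|\hat z_T(\lambda,P)-1|$ over $\lambda\in I$ and $P\subset\{0,\dots,K-1\}$. By Lemma~\ref{lem:switch}, $E$ is the derivative error at time $T$ on some problem in $\cls$.

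\paragraph{Step 1: fast indices make the error large.}
We show that
\begin{equation}\label{eq:blow}
1+E\ge\frac{\gamma}{3\kappa}\exp\Big(\frac n{14}-\frac{5T}{\sqrt\kappa}\Big).
\end{equation}
This is trivial for $n=0$, so let $n\ge1$. For fixed $P$, $\hat z_k$ is a polynomial in $\lambda$ of degree at most $k$ that vanishes at $0$. Let $X_k$ be its derivative at $0$. Applying \eqref{eq:cheb} to $\hat z_T/\lambda$ gives
\begin{equation}\label{eq:XT}
|X_T|\le\kappa(1+E)\exp(5T/\sqrt\kappa).
\end{equation}
Let $t_k:=1$ for $k\in P$ and $t_k:=0$ otherwise. Then $X_{-1}=X_0=0$ and
\[
Y_k=X_k+\beta_k(X_k-X_{k-1}),\qquad X_{k+1}=(1-t_k)(Y_k+\alpha_k).
\]

Choose $m:=\lceil n/2\rceil$ fast indices $j_1<\dots<j_m<K$ with gaps of at least two, and set $t_k=0$ at all other indices. Then $X_T$ is affine in each of $t_{j_1},\dots,t_{j_m}$. When all $t_k$ vanish, we have $Y_k\ge0$, and a unit increase of $X_{j+1}$ increases $X_{k+1}$, for $k\ge j$, by
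\[
g(j,k):=1+\beta_{j+1}+\beta_{j+1}\beta_{j+2}+\dots+\beta_{j+1}\cdots\beta_k\ge1 .
\]
For $k>j$ it increases $Y_k$ by the same amount. The coefficient of $t_{j_1}\cdots t_{j_m}$ in $X_T$ therefore has absolute value at least
\[
\alpha_{j_1}\,g(j_m,T-1)\prod_{i<m}g(j_i,j_{i+1})\ge\gamma\,(37/16)^{m-1},
\]
since $1+\frac34+\frac9{16}=\frac{37}{16}$. This coefficient is an alternating sum of the $2^m$ values of $X_T$ for $P\subset\{j_1,\dots,j_m\}$. For one such $P$, we get
\[
|X_T|\ge\frac\gamma2\Big(\frac{37}{32}\Big)^{m-1}\ge\frac\gamma3\exp(n/14).
\]
Together with \eqref{eq:XT}, this proves \eqref{eq:blow}.

Corollary~\ref{cor:fista} follows from \eqref{eq:blow} with $K=K_0$ and $n\ge K_0/2$. Indeed, $\frac1{280}-\frac5{3000}>\frac1{600}$, and $\log(3\kappa/\gamma)\le2\ell$ is negligible compared with $\sqrt\kappa\,\ell$.

\paragraph{Step 2: few fast indices make the method slow.}
We show that, for $0<s\le1/4$ and $k\le K$,
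\begin{equation}\label{eq:type}
\log|p_k(\lambda)|\le18sK+8n\sqrt s\qquad\text{for }\lambda\in\mathbb C,\ |\lambda|\le s .
\end{equation}
By the triangle inequality, $|p_k(\lambda)|\le y_k$, where $x_0=1$, $v_0=0$ and
\[
y_k=x_k+\beta_kv_k,\qquad v_{k+1}=\beta_kv_k+\alpha_ksy_k,\qquad x_{k+1}=x_k+v_{k+1}.
\]
With $\rho_k:=v_k/x_k$ we have
\[
\frac{x_{k+1}}{x_k}=(1+\alpha_ks)(1+\beta_k\rho_k),\qquad
\rho_{k+1}\le\frac{\beta_k\rho_k}{1+\beta_k\rho_k}+2s .
\]
Induction gives $\rho_k\le2\sqrt s$ for all $k$. Also $\rho_0=0$ and $\rho_1,\rho_2\le4s$. If $j$ is not fast, then $\rho_{j+3}\le\frac34\rho_{j+1}+4s$. Hence $\Sigma:=\sum_{k\le K}\rho_k$ satisfies $\Sigma\le\frac34\Sigma+4sK+2n\sqrt s$. Since $\log y_k\le2sK+\Sigma$, we obtain \eqref{eq:type}.

\paragraph{Step 3: conclusion.}
Suppose that $E_T\le1/2$ with $T\le\kappa\ell$. Then $T\ge1$ by Proposition~\ref{prop:all}. Let $K\le T$ be the largest admissible integer. If $K=T$, the choice $P=\{0,\dots,T-1\}$ gives $\hat z_T=0$ and $E_T\ge1$. So $K<T$, and some $q\in\operatorname{conv}\{p_0,\dots,p_K\}$ has $\max_I|q|<\sqrt\gamma$.

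Apply Lemma~\ref{lem:pot} to $q$ with $a=\ell/2$, $a_0=0$ and $r=36\nu$. Take for $B$ the right side of \eqref{eq:type} with $s=37\nu=74/\kappa$. The lemma gives $a\le B$, so
\[
\ell/2\le1332\,T/\kappa+69\,n/\sqrt\kappa .
\]
By \eqref{eq:blow}, $n\le70\,T/\sqrt\kappa+28\ell$. Therefore $\ell/2\le6162\,T/\kappa+1932\,\ell/\sqrt\kappa$. As $\kappa$ is large, $T=\Omega(\kappa\ell)$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

Suppose that $E_k\le1/2$ for all $k\ge T$. We may assume $1\le T\le\kappa\ell$. Define formal power series
\[
C(\zeta):=\sum_{m\ge1}c_m\zeta^m,\qquad
H_\lambda(\zeta):=\frac{C(\zeta)}{1+\lambda C(\zeta)}=\sum_{m\ge1}H_m(\lambda)\zeta^m .
\]
Then $H_1(\lambda)=c_1$ and $\lambda H_m(\lambda)=p_{m-1}(\lambda)-p_m(\lambda)$. Moreover,
\begin{equation}\label{eq:res}
\big(1+(\lambda'-\lambda)H_\lambda\big)\big(1+(\lambda-\lambda')H_{\lambda'}\big)=1 .
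\end{equation}
Taking generating functions in \eqref{eq:switch} gives
\begin{equation}\label{eq:duh}
\hat z_k=z_k=1-p_k(\lambda)-\sum_{j\in P,\,j<k}H_{k-j}(\lambda)\,w_j,\qquad
w_j:=z_j/\alpha-\lambda(z_j-1).
\end{equation}

\paragraph{Step 1: polynomial bounds.}
Problem \eqref{eq:quad} shows that $|p_k|\le1/2$ on $I$ for $k\ge T$. For $\lambda\in I$, the coefficients of $H_\lambda$ are thus bounded, and $H_\lambda$ is holomorphic in the unit disc. By \eqref{eq:res} and Lemma~\ref{lem:koebe}, on $I$ we have
\begin{equation}\label{eq:poly}
|H_m|\le44\kappa m^2\quad(m\ge1),\qquad |p_k|\le23\kappa T^3\le\exp(\ell/12)\quad(k\le T).
\end{equation}

Let $I':=[\nu,2\nu]$. Let $K\le T$ be the largest integer such that $\max_{I'}|q|\ge\sqrt\gamma$ for all $q\in\operatorname{conv}\{p_0,\dots,p_{K-1}\}$. Then $K\ge1$ and $K$ is admissible. The pattern $P=\{0,\dots,T-1\}$ again rules out $K=T$. So $K<T$, and some $q\in\operatorname{conv}\{p_0,\dots,p_K\}$ has $\max_{I'}|q|<\sqrt\gamma$.

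\paragraph{Step 2: late decay implies early decay.}
Let $\delta$ be the maximum of $|H_m(\lambda)|$ over $T\le m\le2T$ and $\lambda\in I'$, attained at $(m_0,\lambda_0)$. For $\lambda,\lambda'\in I'$, truncate both series in \eqref{eq:res} to degrees less than $T$. The product of the truncated factors differs from $1$ only in the degrees $T,\dots,2T-2$. In these degrees, each omitted term contains one coefficient with index between $T$ and $2T$, and one with index less than $T$. By \eqref{eq:poly}, for every $R\ge1$, the product is therefore within $90\kappa T^4\delta R^{2T}$ of $1$ on $|\zeta|\le R$.

Whenever this number is less than one, neither truncated factor vanishes, and Lemma~\ref{lem:koebe} gives
\begin{equation}\label{eq:early}
|H_m(\lambda)|\le44\kappa m^2R^{-m}\qquad(m<T,\ \lambda\in I').
\end{equation}
In particular $\delta>0$, since otherwise $R$ would be arbitrary and $c_1=0$. Define
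\[
\Delta:=\max\{\ell,\log(1/\delta)\},\qquad K_1:=\min\{K,\lfloor4T\ell/\Delta\rfloor\},
\]
so that
\begin{equation}\label{eq:prod}
K_1\Delta\le4T\ell .
\end{equation}

We claim that some $q_1\in\operatorname{conv}\{p_0,\dots,p_{K_1}\}$ satisfies
\begin{equation}\label{eq:q1}
\max_{I'}|q_1|\le2\sqrt\gamma\le\exp(-\ell/3).
\end{equation}
If $K_1=K$, take $q_1=q$. Otherwise $\Delta>\ell$, that is, $\delta<\gamma$. Since $90\kappa T^4\sqrt\gamma<1$, we may use $R=\delta^{-1/(4T)}$ in \eqref{eq:early}. This gives $|H_m|\le44\kappa T^2\gamma$ on $I'$ for $K_1<m<T$. Hence $|p_j-p_{K_1}|\le44\kappa T^3\gamma\le\sqrt\gamma$ on $I'$ for $K_1<j\le K$. Replacing each such $p_j$ by $p_{K_1}$ in $q$ proves the claim. Note that \eqref{eq:q1} forces $K_1\ge1$.

\paragraph{Step 3: late accuracy limits early growth.}
Take $\lambda=\lambda_0$ in \eqref{eq:switch}, and let $P\subset\{0,\dots,K-1\}$ and $j\in P$. Compare the patterns $P\cap[0,j)$ and $P\cap[0,j]$. By \eqref{eq:duh}, their values of $z_{j+m_0}$ differ by $H_{m_0}(\lambda_0)w_j$, where $w_j$ is the same as for $P$. Since $T\le j+m_0\le3T$, Lemma~\ref{lem:switch} shows that both values are within $1/2$ of $1$. Hence $|w_j|\le1/\delta\le\exp(\Delta)$. By \eqref{eq:duh} and \eqref{eq:poly},
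\begin{equation}\label{eq:zbound}
|z_k(\lambda_0,P)|\le\exp(2\Delta)\qquad\text{for all }k\le K\text{ and all such }P.
\end{equation}

Now replace $r_j$ in \eqref{eq:switch} by $(1-t_j)\lambda_0(z_j-1)+t_jz_j/\alpha$, with $t_j\in\mathbb C$. Then $z_k$ is affine in each $t_j$. If all $t_j$ equal $t$ and $k\le K$, it follows from \eqref{eq:zbound} that
\[
|z_k|=\Big|\sum_{P\subset\{0,\dots,k-1\}}t^{|P|}(1-t)^{k-|P|}z_k(\lambda_0,P)\Big|\le\exp(2\Delta+2k|t|).
\]
On the other hand, with $\lambda:=(1-t)\lambda_0+t/\alpha$ we have $r_j=\lambda z_j-(1-t)\lambda_0$. Consequently
\[
\lambda z_k=(1-t)\lambda_0\,\big(1-p_k(\lambda)\big).
\]
Let $\nu\le r\le1/16$. Since $1/\alpha-\lambda_0\ge1/4$, each $\lambda\in\mathbb C$ with $|\lambda-\nu|\le r$ arises from some $t$ with $|t|\le8r\le1/2$. For such $\lambda$ we obtain $|p_k(\lambda)|\le1+\kappa\exp(2\Delta+16kr)$. Therefore
\begin{equation}\label{eq:disc}
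\log|q_1(\lambda)|\le3\Delta+16K_1r\qquad\text{for }|\lambda-\nu|\le r .
\end{equation}

\paragraph{Step 4: conclusion.}
By \eqref{eq:poly} and \eqref{eq:q1}, Lemma~\ref{lem:pot} applies to $q_1$ with $a=\ell/3$, $a_0=\ell/12$ and any $r\in[\nu,1/16]$. We distinguish three cases.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta/K_1<\nu$, then $T\ge K_1>\ell/\nu=\kappa\ell/2$.
\item If $\nu\le\Delta/K_1\le1/16$, take $r=\Delta/K_1$. By \eqref{eq:disc} we may take $B=19\Delta$. The lemma and \eqref{eq:prod} give
\[
\ell/6\le60\sqrt{\nu K_1\Delta}\le120\sqrt{\nu T\ell}.
\]
\item If $\Delta/K_1>1/16$, take $r=1/16$. By \eqref{eq:bern} we may take $B=\ell/12+2K_1$. The lemma gives $\ell/6\le12\sqrt\nu\,(\ell+2K_1)$, so $K_1\ge\ell/(288\sqrt\nu)$. By \eqref{eq:prod}, $4T\ell\ge K_1\Delta>K_1^2/16$.
\end{enumerate}
In each case $T=\Omega(\kappa\ell)$. \qed

\subsection{Proofs of Proposition~\ref{prop:apg} and Theorem~\ref{thm:opt}}\label{app:upper}

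\paragraph{The iterates.}
By \cite[Theorem~10.42]{Bec17}, APG satisfies
\[
F(\x k)-F(\psi)\le(1-\theta)^k\Big(F(\x0)-F(\psi)+\frac1{2\kappa}\norm{\x0-\psi}^2\Big).
\]
Optimality along the ray through $\psi$ gives $F(0)-F(\psi)=\frac12\scal\psi{Q\psi}\le\frac12$. By strong convexity,
\begin{equation}\label{eq:primal}
\norm{\x k-\psi}\le\sqrt{2\kappa}\exp(-\theta k/2),\qquad
\norm{\y k-\psi}\le6\sqrt\kappa\exp(-\theta k/2).
\end{equation}
In particular $\norm{\y k-\psi}\le\gamma/2$ for $k\ge K_*$.

Let $\Pi$ be the coordinate projection onto the support of $\psi$. The map $y\mapsto y-\nabla f(y)$ is non-expansive. So, by Assumption~\ref{ass:class}(iii), near every point $(y,0)$ with $\norm{y-\psi}<\gamma$ the map $\A_1$ coincides with
\[
\B(y,u):=\Pi\big(y-Q(u)y+b(u)-\omega(u)\odot\operatorname{sign}\psi(0)\big),
\]
where $\odot$ is the entrywise product. For $u$ near $0$, $\psi(u)$ is the fixed point of $\B(\cdot,u)$. It follows that $\psi$ is $C^1$ and $\norm{D\psi}\le3\kappa$.

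\paragraph{The derivatives after identification.}
Put $e_k:=D\x k-D\psi$ and $W:=\Pi(\mathrm{Id}-Q)\Pi$. Suppose that all steps $k\ge k_0$ of APG use $\B$, and that $e_{k_0}$ and $e_{k_0-1}$ lie in the range of $\Pi$. Then, for $k\ge k_0$,
\[
e_{k+1}=W\big((1+\beta)e_k-\beta e_{k-1}\big)+b_k,\qquad b_k:=-\Pi Q'(\y k-\psi).
\]
Define $\varphi_{-1}:=0$, $\varphi_0:=1$ and $\varphi_{k+1}(w):=w((1+\beta)\varphi_k(w)-\beta\varphi_{k-1}(w))$. Then
\[
e_{k_0+k}=\varphi_k(W)e_{k_0}-\beta W\varphi_{k-1}(W)e_{k_0-1}+\sum_{j<k}\varphi_{k-1-j}(W)\,b_{k_0+j}.
\]
The matrix $W$ is symmetric with spectrum in $[0,1-\theta^2]$. For $w$ in this interval, the two characteristic roots of the recursion are conjugate and have modulus $\sqrt{\beta w}\le1-\theta$. Hence $\norm{\varphi_k(W)}\le(k+1)(1-\theta)^k$. Together with \eqref{eq:primal}, this yields
\begin{equation}\label{eq:local}
\norm{e_{k_0+k}}=\O\Big(\kappa^{3/2}\exp(-\theta k/2)\big(1+\norm{e_{k_0}}+\norm{e_{k_0-1}}\big)\Big).
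\end{equation}

\paragraph{Proof of Proposition~\ref{prop:apg}.}
Every step of APG satisfies $\norm{D\x{k+1}}\le\norm{D\y k}+\norm{\y k}+2$. Thus $\norm{e_k}=\O(3^k\kappa)$. Apply \eqref{eq:local} with $k_0=K_*+2=\O(\sqrt\kappa\,\ell)$. The error stays below $\eps/3$ after $\O(\sqrt\kappa\,(k_0+\log(1/\eps)))$ further steps. Since $D\y k-D\psi=(1+\beta)e_k-\beta e_{k-1}$, the claim holds for both outputs.

For PGD, put $\varrho:=1-1/\kappa$. Then $\norm{\x k-\psi}\le\varrho^k$ and $\norm{D\x{k+1}}\le\varrho\norm{D\x k}+4$, so $\norm{e_k}\le7\kappa$. For $k>\kappa\ell$, the steps use $\B$ and $\norm{e_{k+1}}\le\varrho\norm{e_k}+\varrho^k$. The stated bound follows. \qed

\paragraph{Proof of Theorem~\ref{thm:opt}.}
Consider APG from the origin with the map $\B$. At $u=0$, this is APG for an unpenalized quadratic on the range of $\Pi$ with minimizer $\psi$. So \eqref{eq:primal} holds for it, and its query points satisfy
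\[
\norm{\tilde x+h(\y k-\tilde x)-\psi}\le(1-h)\gamma/2+6h\sqrt\kappa<\gamma .
\]
Thus $\A_1=\B$ near both points at which \eqref{eq:quot} evaluates it. Since $\B(\cdot,u)$ is affine, the expression \eqref{eq:quot} equals $\B(y,u)$ identically in the three variables $(\tilde x,y,u)$ near their current values. In particular, its partial derivative with respect to $\tilde x$ is zero.

By induction, Phase~2 has the same iterates and the same derivatives as APG with the map $\B$, whatever the value of $D\tilde x$. Now apply \eqref{eq:primal}, and apply \eqref{eq:local} with $k_0=0$ and $e_0=e_{-1}=-D\psi$. Phase~1 and the evaluation at $\tilde x$ add $K_*+1=\O(\sqrt\kappa\,\ell)$ iterations. \qed

{\small
\begin{thebibliography}{99}

\bibitem{ASS16} Y.~Arjevani, S.~Shalev-Shwartz, and O.~Shamir. On lower and upper bounds in smooth and strongly convex optimization. \emph{J. Mach. Learn. Res.}, 17, 2016.

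\bibitem{AK21} A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. In \emph{NeurIPS}, 2021. arXiv:2102.02167.

\bibitem{Bec17} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{BT09} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.

\bibitem{Bec94} T.~Beck. Automatic differentiation of iterative processes. \emph{J. Comput. Appl. Math.}, 50, 1994.

\bibitem{BKM22} Q.~Bertrand, Q.~Klopfenstein, M.~Massias, M.~Blondel, S.~Vaiter, A.~Gramfort, and J.~Salmon. Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{BPV22} J.~Bolte, E.~Pauwels, and S.~Vaiter. Automatic differentiation of nonsmooth iterative algorithms. In \emph{NeurIPS}, 2022. arXiv:2206.00457.

\bibitem{Gil92} J.~C. Gilbert. Automatic differentiation and iterative processes. \emph{Optim. Methods Softw.}, 1, 1992.

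\bibitem{GFPS20} R.~Grazzi, L.~Franceschi, M.~Pontil, and S.~Salzo. On the iteration complexity of hypergradient computation. In \emph{ICML}, 2020. arXiv:2006.16218.

\bibitem{GPS24} R.~Grazzi, M.~Pontil, and S.~Salzo. Nonsmooth implicit differentiation: Deterministic and stochastic convergence rates. In \emph{ICML}, 2024. arXiv:2403.11687.

\bibitem{KK04} D.~A. Knoll and D.~E. Keyes. Jacobian-free Newton--Krylov methods: A survey of approaches and applications. \emph{J. Comput. Phys.}, 193, 2004.

\bibitem{LRP16} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem{LFP17} J.~Liang, J.~Fadili, and G.~Peyr\'e. Activity identification and local linear convergence of forward--backward-type methods. \emph{SIAM J. Optim.}, 27, 2017.

\bibitem{MMK22} B.~Mal\'ezieux, T.~Moreau, and M.~Kowalski. Understanding approximate and unrolled dictionary learning for pattern recovery. In \emph{ICLR}, 2022.

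\bibitem{MKO26} S.~Mehmood, F.~Knoll, and P.~Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

\bibitem{MO24} S.~Mehmood and P.~Ochs. Automatic differentiation of optimization algorithms with time-varying updates. arXiv:2410.15923, 2024.

\bibitem{NSH19} J.~Nutini, M.~Schmidt, and W.~Hare. ``Active-set complexity'' of proximal gradient: How long does it take to find the sparsity pattern? \emph{Optim. Lett.}, 13, 2019.

\bibitem{Ran95} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{SBGP22} D.~Scieur, Q.~Bertrand, G.~Gidel, and F.~Pedregosa. The curse of unrolling: Rate of differentiating through optimization. In \emph{NeurIPS}, 2022. arXiv:2209.13271.

\bibitem{SCHB19} A.~Shaban, C.-A. Cheng, N.~Hatch, and B.~Boots. Truncated back-propagation for bilevel optimization. In \emph{AISTATS}, 2019.

\bibitem{Tan80} A.~Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{Internat. J. Control}, 32, 1980.

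\bibitem{UPS23} V.~Ugrinovskii, I.~R. Petersen, and I.~Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. \emph{Automatica}, 155, 2023.

\end{thebibliography}
}

\end{document}
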